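\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newenvironment{proofof}[1]{\begin{proof}[of {#1}]}{\end{proof}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}

\begin{document}\sloppy

\title{Bounded-Risk Kidney Exchange without Recourse:\\ A Truthful $16/9$-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the pairwise kidney exchange game \emph{without recourse}, in which a hospital may hide patient-donor pairs and match the hidden pairs among themselves. Esfandiari and Kortsarz \cite{EK} give a truthful $2$-approximation in which the utility of every agent has variance at most $2+\epsilon$.

We improve both parameters in this game. For any number $m$ of agents, we give a polynomial time $16/9$-approximation that is truthful in expectation and has variance at most $1$. We also give a deterministic $16/9$-approximation in which hiding gains an agent at most $3$ vertices; the earlier bounds were ratio $2$ and gain $2\lceil\log_2 m\rceil$. Finally, we show that for three or more agents no mechanism that is truthful in expectation has a ratio below $3/2$.

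The results of \cite{EK} are stated for agents who can also match hidden pairs to reported pairs that remain unmatched. We show that their randomized mechanism is not truthful for such agents, and we do not claim our upper bounds for them. Our lower bound holds in both models.
\end{abstract}

\section{Introduction}
A patient who needs a kidney often has a willing donor with whom she is incompatible. Two such patient-donor pairs can swap donors when each donor suits the other patient. Hospitals therefore pool their pairs, and a central program looks for many disjoint swaps. A hospital, however, cares first about its own patients. It may keep some pairs out of the pool and match them locally, at the expense of patients elsewhere.

A truthful mechanism removes this incentive. The known truthful mechanisms with a constant approximation ratio for many hospitals are randomized, and a hospital may be unwilling to accept an outcome that is good only on average. Esfandiari and Kortsarz \cite{EK} therefore asked for mechanisms in which the number of served patients of each hospital has bounded variance. Their mechanism serves at least half of the optimal number of patients in expectation. In this paper we serve at least $9/16$ of the optimum with a smaller variance, assuming that a pair reported to the pool cannot afterwards be used in a private swap.

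\subsection{Notations and Definitions}
An instance is a graph $G=(V,E)$ with a partition of $V$ into sets $V_1,\dots,V_m$, which may be empty. Agent $i$ owns $V_i$. An edge is \emph{internal} if its ends have the same owner, and \emph{external} otherwise. The utility $u_i(M)$ is the number of vertices of $V_i$ covered by the matching $M$, and $u(M)$ is the vector of utilities. We write $\nu(G)$ for the size of a maximum matching, and put $k_i=\nu(G[V_i])$. For a vector $g$ and a set $A$ of indices, $g(A)=\sum_{i\in A}g_i$.

A mechanism $F$ assigns a random matching $F(G)$ to every instance. It is an \emph{$\alpha$-approximation} if $\nu(G)\le\alpha\,\Ex|F(G)|$ for all $G$.

\begin{definition}\label{def:truth}
A mechanism is \emph{truthful (in expectation, without recourse)} if for all $G$, all $i$ and all $H\subseteq V_i$,
\begin{equation}\label{eq:truth}
\Ex\,u_i(F(G))\ \ge\ \Ex\,u_i(F(G-H))+2\nu(G[H]).
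\end{equation}
It has \emph{gain at most $c$} if the right side never exceeds the left side by more than~$c$.
\end{definition}

In the game \emph{with recourse}, the private matching on the right of \eqref{eq:truth} may also use the vertices of $V_i\setminus H$ that the mechanism leaves uncovered. Truthfulness with recourse implies \eqref{eq:truth}. Unless recourse is mentioned, we use Definition~\ref{def:truth}.

Following \cite{EK}, a mechanism is \emph{bounded-risk} if the variance of every $u_i(F(G))$ is at most a constant, and \emph{almost truthful} if its gain is $O(\log m)$.

\subsection{Related Work}
The incentives of hospitals were studied by S\"onmez and \"Unver \cite{SU} and by Ashlagi and Roth \cite{AR}. A path on seven vertices shows that no truthful mechanism is optimal. Ashlagi, Fischer, Kash and Procaccia \cite{AFKP} use this path to prove that no deterministic truthful mechanism has a ratio below $2$. Their argument needs no recourse. They also introduce Mix and Match, a randomized $2$-approximation for any number of agents that is truthful even with recourse. For two agents, Caragiannis, Filos-Ratsikas and Procaccia \cite{CFP} obtain the ratio $3/2$. The lower bounds for truthfulness in expectation in these two papers use two agents and are at most $4/3$.

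The closest work is that of Esfandiari and Kortsarz \cite{EK}. They observe that the variance in Mix and Match can be quadratic in $|V|$, and they reduce it to $2+\epsilon$ without changing the expected utilities. They also derive a deterministic $2$-approximation with gain at most $2\lceil\log_2m\rceil$. Their model is described with recourse, but their proof of truthfulness follows only the expected number of vertices matched by the mechanism. This is enough for \eqref{eq:truth}, where the private matching does not depend on the output. Example~\ref{ex:recourse} shows that it is not enough with recourse. We therefore work in the game in which their proof applies.

Colley et al.\ \cite{CMPZ} study countries that misreport restrictions on exchange cycles. Cembrano et al.\ \cite{CKKM} study matching mechanisms in which agents own edges, and obtain truthfulness by lowering the utility of each agent separately. That is not possible here, since dropping an external edge hurts two agents.

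\subsection{Our Results}
Our main result, proved in Section~\ref{sec:rand}, improves both the ratio and the variance of \cite{EK}.

\begin{theorem}\label{thm:main}
For any number of agents, the kidney exchange game without recourse has a polynomial time $16/9$-approximation mechanism that is truthful in expectation. On every instance, the utility of each agent stays within three consecutive integers. In particular, its variance is at most $1$.
\end{theorem}

In Section~\ref{sec:det} we remove the randomness. By the lower bound of \cite{AFKP}, a deterministic mechanism with this ratio must have a positive gain. We show that a constant suffices.

\begin{theorem}\label{thm:det}
For any number of agents, the kidney exchange game without recourse has a deterministic polynomial time $16/9$-approximation mechanism with gain at most $3$.
\end{theorem}

Section~\ref{sec:lower} limits any further improvement, whatever the variance.

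\begin{theorem}\label{thm:lower}
For three or more agents, no mechanism that is truthful in expectation, with or without recourse, has an approximation ratio below $3/2$.
\end{theorem}

We leave open the gap between $3/2$ and $16/9$. We also leave open whether a bounded-risk truthful $2$-approximation exists with recourse.

\section{A truthful $16/9$-approximation with utility variance at most one}\label{sec:rand}

Mix and Match \cite{AFKP} splits the agents into two sides by fair coins and deletes the external edges within each side. It then returns a largest matching among those with $k_i$ internal edges for every agent $i$, breaking ties by priority. The mechanism of \cite{EK} runs it many times and merges the outputs along alternating paths. The following example explains our choice of model.

\begin{example}\label{ex:recourse}
Agent $1$ owns $v_1,\dots,v_{2r}$ and $h_1,\dots,h_r$, with all edges $v_sh_t$. Agent $2$ owns $w_1,\dots,w_{2r}$, and the other edges are the $v_sw_s$. Mix and Match gives agent $1$ utility $2r$ or $3r$ with equal probability, so the mechanism of \cite{EK} gives her $5r/2$ in expectation. Both always cover all the $h_t$, so nothing is left to match privately.

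Suppose she hides all the $h_t$. The mechanism of \cite{EK} now returns $X$ edges, where $X$ has mean $r$ and variance at most $2+\epsilon$. With recourse, her utility is
\[
X+2\min\{r,\,2r-X\}=3r-|X-r|.
\]
Its expectation is at least $3r-\sqrt{2+\epsilon}$. Thus hiding gains her $r/2-O(1)$ vertices.
\end{example}

Our mechanism first computes a \emph{quota} for each agent. It then finds a low-variance distribution over matchings whose expected utilities equal the quotas. Equality is essential, because an agent who receives more than her quota after hiding may profit from hiding.

We keep the random bipartition and the priority order of Mix and Match. To beat the ratio $2$, an agent must sometimes \emph{lend} an internal edge, that is, let both of its ends be matched externally. In our mechanism both sides lend at the same time. Each side has its own market, in which the other side lends. Quotas are marginal contributions to these markets, in the spirit of the Vickrey--Clarke--Groves mechanism. The two markets use the same vertices, and the main step is to show that their quotas can nevertheless be met together (Lemma~\ref{lm:product}).

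\paragraph{Linear algebra.}
We use the following standard facts, over fields of characteristic zero. Here $T[J]$ is the principal submatrix on the index set $J$, and the empty matrix counts as nonsingular.
\begin{description}
\item[(F1)] If $T$ is skew-symmetric and $J$ indexes a basis of its rows, then $T[J]$ is nonsingular. If $T$ is skew-symmetric and supported on the edges of $G$, and $T[J]$ is nonsingular, then $G[J]$ has a perfect matching.
\item[(F2)] The rank of $\left(\begin{smallmatrix}A&B\\C&0\end{smallmatrix}\right)$ equals $\rank B+\rank C$ plus the rank of the bilinear form $x^\top Ay$ on $\{x:x^\top B=0\}\times\{y:Cy=0\}$.
\item[(F3)] Substituting constants for indeterminates does not increase the rank of a polynomial matrix.
\item[(F4)] Let $T$ be skew-symmetric and let $w$ be real weights on its indices. Among the sets $J$ with $T[J]$ nonsingular, there is one that maximizes $|J\cap\{w\ge t\}|-|J\cap\{w\le -t\}|$ for all $t>0$ simultaneously. This is the greedy theorem for delta-matroids \cite{B87}, applied to the delta-matroid of $T$ \cite{B88}.
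\item[(F5)] If $T$ is skew-symmetric and $Z$ has $2r$ columns, then $\Pf(Z^\top TZ)=\sum_{|J|=2r}\det(Z_J)\Pf(T[J])$, where $Z_J$ consists of the rows in $J$ \cite{IW}.
\end{description}

Given a skew-symmetric bilinear form and subspaces $R,C$, let $\rho(R,C)=\rho(C,R)$ be the rank of the form on $R\times C$, and let $\rho(R)=\rho(R,R)$. The \emph{radical} of the form on $R$ is $R\cap R^\perp$. For a further subspace $Z$, put
\[
\mu(Z\mid R,C)=\rho(R+Z,C)-\rho(R,C)=\dim Z-\dim\bigl(Z\cap(R+C^\perp)\bigr).
\]
The last expression gives a familiar property of linking systems \cite{Sch}:
\begin{equation}\label{eq:mono}
\mu(Z\mid R,C)\text{ is nonincreasing in $R$ and nondecreasing in $C$.}
\end{equation}

\paragraph{The quotas.}
Let $T$ be the Tutte matrix of $G$. It is skew-symmetric, with entries $\pm t_e$ at the two positions of each edge $e$ and zeros elsewhere, where the $t_e$ are independent indeterminates. The rank of a Tutte matrix is twice the size of a maximum matching \cite{LP}. We work over $\KK=\mathbb{Q}(t_e:e\in E)$ and identify matrices with bilinear forms.

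Let $L_i\subseteq\KK^V$ be the coordinate subspace of $V_i$, and let $D_i=T[V_i]$, which has rank $2k_i$. The \emph{spare space} $S_i\subseteq L_i$ is the kernel of $D_i$. Fix a complement $I_i$ of $S_i$ in $L_i$, so that $\dim I_i=2k_i$. For a set $A$ of agents we write $L_A$, $S_A$ and $I_A$ for the corresponding direct sums, and we use the same convention for other families of subspaces.

For a bipartition $\{P,Q\}$ of the agents, in which one side may be empty, write
\[
T=D_P+D_Q+T_P+T_Q+T_\times .
\]
Here $D_P$ holds the internal edges of the agents in $P$, and $T_P$ holds the external edges between two agents of $P$. The matrices $D_Q$ and $T_Q$ are defined likewise, and $T_\times$ holds the edges between the sides.

\begin{definition}\label{def:quota}
The \emph{market of $Q$} is the space $L_P+S_Q$ with the form $T^Q=T-T_P$. For $i\in Q$ let
\[
R_i=L_P+S_{\{j\in Q:\,j<i\}},\qquad C_i=L_P+S_{Q\setminus\{i\}}.
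\]
With ranks taken in $T^Q$, put
\[
a_i=\mu(S_i\mid R_i,C_i),\qquad b_i=\tfrac12\bigl(\rho(R_i+S_i)-\rho(R_i)\bigr).
\]
For $i\in P$, define $a_i$ and $b_i$ symmetrically in the market of $P$, which is $L_Q+S_P$ with the form $T^P=T-T_Q$. The \emph{quota} of agent $i$ is
\[
q_i(G)=2k_i+\max\{a_i,b_i\}.
\]
\end{definition}

The terms $b_i$ provide the approximation ratio. The terms $a_i$ allow each agent the vertices that she must receive when her partners are served. We first show that hiding does not pay in terms of quotas.

\begin{lemma}\label{lm:truth}
For a fixed bipartition, every agent $i$ and every $H\subseteq V_i$ satisfy $q_i(G)\ge q_i(G-H)+2\nu(G[H])$.
\end{lemma}
\begin{proof}
Say $i\in Q$. The spaces $R_i$ and $C_i$, and the form on them, are the same for $G$ and $G-H$. Choose bases for them that involve no indeterminate of an edge touching $V_i$, and use the coordinate basis for $L_i$. Write $[X,Y]$ for the matrix of $T^Q$ on $X\times Y$. By (F2),
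\begin{align*}
\rank\begin{pmatrix}[R_i,C_i]&0\\ {[L_i,C_i]}&D_i\end{pmatrix}
&=\rho(R_i,C_i)+(2k_i+a_i),\\
\rank\begin{pmatrix}[R_i,R_i]&[R_i,L_i]&0\\ {[L_i,R_i]}&D_i&D_i\\ 0&D_i&0\end{pmatrix}
&=\rho(R_i)+2(2k_i+b_i).
\end{align*}
Both matrices are polynomial in the indeterminates of the edges touching $V_i$. Substitute $t_e=1$ on a maximum matching of $G[H]$, and $t_e=0$ on all other edges touching $H$. Each matrix becomes the direct sum of the corresponding matrix for $G-H$ and a block indexed by $H$. This block has rank $2\nu(G[H])$ in the first matrix and $4\nu(G[H])$ in the second. By (F3), each of $2k_i+a_i$ and $2k_i+b_i$ drops by at least $2\nu(G[H])$ from $G$ to $G-H$. Hence so does their maximum. \qed
\end{proof}

Next we bound the sum of the quotas.

\begin{lemma}\label{lm:welfare}
If the sides of the agents are given by $3$-wise independent fair bits, then $\Ex\sum_iq_i(G)\ge\frac98\,\nu(G)$.
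\end{lemma}
\begin{proof}
Let $M_0$ be a union of maximum matchings of the graphs $G[V_i]$, and let $K=|M_0|$. There are $\nu(G)-K$ vertex-disjoint $M_0$-augmenting paths, and each contains an external edge. Let $n_1$, $n_2$ and $n_3$ count those with one, two, and at least three external edges.

The external edges cut a path into segments, each belonging to one agent. The first and last segments have even length. Every other segment begins and ends with an edge of $M_0$. Therefore
\begin{equation}\label{eq:K}
K\ge n_2+2n_3,
\end{equation}
and augmenting changes the number of internal matching edges only in the middle segments.

Call a path \emph{usable by $Q$} in either of two cases:
\begin{itemize}
\item It has one external edge, and at least one end of this edge is owned in $Q$.
\item It has two external edges, its middle segment is owned in $P$, and its other two segments are owned in $Q$.
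\end{itemize}
Let $n_Q$ be the number of these paths, and let $M$ be obtained from $M_0$ by augmenting along all of them. Then $M$ has no external edge within $P$, and it has $k_i$ internal edges for every $i\in Q$.

The kernel of $D_Q$ is $L_P+S_Q$, so (F2) gives
\[
\rank\begin{pmatrix}T^Q&D_Q\\ D_Q&0\end{pmatrix}=4k(Q)+\rho(L_P+S_Q).
\]
Substitute $t_e=1$ on $M$ and $t_e=0$ elsewhere. Each internal edge of $M$ owned in $Q$ contributes $4$ to the rank, and each of the other $k(P)+n_Q$ edges contributes $2$. By (F3), $\rho(L_P+S_Q)\ge2k(P)+2n_Q$. Since $\rho(L_P)=2k(P)$, telescoping gives
\[
b(Q)=\tfrac12\bigl(\rho(L_P+S_Q)-\rho(L_P)\bigr)\ge n_Q .
\]
Symmetrically, $b(P)\ge n_P$.

A path with one external edge is usable by a given side with probability $3/4$. A path with two external edges is usable by a given side with probability at least $1/8$, because the owner of its middle segment differs from the owners of the other two. Adding over both sides and using \eqref{eq:K},
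\begin{align*}
\Ex\sum_iq_i&\ge 2K+\tfrac32n_1+\tfrac14n_2
\ \ge\ \tfrac98K+\tfrac32n_1+\tfrac98n_2+\tfrac74n_3\\
&\ge\tfrac98(K+n_1+n_2+n_3)=\tfrac98\,\nu(G).
\end{align*}
This proves the lemma. \qed
\end{proof}

It remains to show that the quotas can be met exactly. The following lemma handles one market.

\begin{lemma}\label{lm:sandwich}
Let $Y=Y_0\oplus\dots\oplus Y_r$ be a finite-dimensional space with a skew-symmetric form such that $Y_0\cap Y^\perp=0$. Let $g_1,\dots,g_r$ be real numbers with
\begin{equation}\label{eq:sandwich}
\mu\Bigl(Y_i\Bigm|\sum_{j<i}Y_j,\ \sum_{j\ne i}Y_j\Bigr)\ \le\ g_i\ \le\ \mu\Bigl(Y_i\Bigm|\sum_{j<i}Y_j,\ Y\Bigr).
\end{equation}
Then there are random subspaces $X_i\subseteq Y_i$, for $1\le i\le r$, such that $\Ex\dim X_i=g_i$ and the form is always nondegenerate on $Y_0+X_1+\dots+X_r$.
\end{lemma}
\begin{proof}
Put $g_0=\dim Y_0=\mu(Y_0\mid0,Y)$. By \eqref{eq:mono}, condition \eqref{eq:sandwich} then holds for $i=0$ too. Let $A,B\subseteq\{0,\dots,r\}$ be disjoint, and let $\bar B$ be the complement of $B$. From \eqref{eq:mono} and \eqref{eq:sandwich} we get two telescoping bounds:
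\begin{align*}
g(A)&\le\sum_{i\in A}\mu\bigl(Y_i\mid Y_{\{j\in A:\,j<i\}},\,Y\bigr)=\rho(Y_A,Y),\\
g(B)&\ge\sum_{i\in B}\mu\bigl(Y_i\mid Y_{\bar B}+Y_{\{j\in B:\,j<i\}},\,Y_A\bigr)=\rho(Y,Y_A)-\rho(Y_{\bar B},Y_A).
\end{align*}
As $\rho$ is symmetric,
\begin{equation}\label{eq:AB}
g(A)-g(B)\le\rho(Y_A,Y_{\bar B}).
\end{equation}

Fix a basis of each $Y_i$. Call a set $J$ of basis vectors \emph{good} if the form is nondegenerate on its span, and let $d^J_i=|J\cap Y_i|$. In the matrix of the form on $Y_{\bar B}$, choose $\rho(Y_A,Y_{\bar B})$ independent rows from $Y_A$ and extend them to a basis of the rows. By (F1) the resulting set $J$ is good, and by \eqref{eq:AB} it satisfies $d^J(A)-d^J(B)\ge g(A)-g(B)$.

Now let $w\in\mathbb{R}^{r+1}$, and put $A_t=\{i:w_i\ge t\}$ and $B_t=\{i:w_i\le-t\}$. By (F4), a single good set $J$ satisfies the last inequality for all pairs $(A_t,B_t)$ with $t>0$. Integrating over $t$ gives $w\cdot d^J\ge w\cdot g$. So no hyperplane separates $g$ from the vectors $d^J$, and $g=\Ex\,d^J$ for some random good set $J$. Since $g_0=\dim Y_0$, this set always contains the whole basis of $Y_0$. Let $X_i$ be the span of $J\cap Y_i$. \qed
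\end{proof}

To apply this to the market of $Q$, define
\[
W_P=\{w\in S_P:\ w^\top T_\times z=0\text{ for all }z\in S_Q\},
\]
and define $W_Q$ symmetrically. The form $T^Q$ equals $D_P$ on $L_P\times L_P$. Hence $W_P$ consists exactly of the vectors of $L_P$ that are orthogonal to the whole market of $Q$. Call a family of subspaces $X_i\subseteq S_i$, $i\in Q$, \emph{admissible} if the radical of $T^Q$ on $L_P+X_Q$ equals $W_P$. Admissible families for $P$ are defined symmetrically.

The next lemma combines the two markets. The two families need not be coordinated in any way.

\begin{lemma}\label{lm:product}
If $(X_i)_{i\in P}$ and $(X_i)_{i\in Q}$ are both admissible, then $G$ has a matching $M$ with $u_i(M)=2k_i+\dim X_i$ for every agent $i$.
\end{lemma}
\begin{proof}
The matrix $T_\times$ induces a perfect pairing between $S_P/W_P$ and $S_Q/W_Q$. Suppose that $z\in S_Q$ is orthogonal to $X_P$. Under $T^P$ it is also orthogonal to $L_Q$, so admissibility gives $z\in W_Q$. Therefore $X_P$ maps onto $S_P/W_P$, and we can write
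\[
X_P=X'\oplus X'',\qquad X''=X_P\cap W_P,\qquad S_P=X'\oplus W_P .
\]
Split the space $N=\bigoplus_i(I_i+X_i)$ as $N_1\oplus N_2$, where
\[
N_1=I_P+X'+X_Q,\qquad N_2=X''+I_Q .
\]

The space $N_1$ is a complement of the radical $W_P$ in $L_P+X_Q$. Thus $T^Q$ is nondegenerate on $N_1$.

We claim that $T^P$ is nondegenerate on $N_2$. In this paragraph orthogonality refers to $T^P$. Note that $S_Q$ is orthogonal to $S_Q+N_2$. Let $v\in N_2$ be orthogonal to $N_2$. By the perfect pairing, there is a $z\in S_Q$ such that $v+z$ is orthogonal to $X'$. Then $v+z$ is orthogonal to $S_Q+N_2+X'=L_Q+X_P$. Admissibility gives $v+z\in W_Q$, so $v\in S_Q\cap N_2=0$. This proves the claim.

Now take a new indeterminate $\delta$, and consider the form
\[
T_\delta=D_P+\delta^{-2}D_Q+\delta^2T_P+T_Q+T_\times
\]
over $\KK(\delta)$. Choose bases of $N_1$, $X''$ and $I_Q$ over $\KK$, and multiply them by $1$, $\delta^{-1}$ and $\delta$, respectively. The matrix $D_Q$ annihilates $N_1$ and $X''$, the matrix $D_P$ annihilates $X''$, and $T_\times$ vanishes on $X''\times X_Q$. So the matrix of $T_\delta$ in this basis is
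\[
\begin{pmatrix}
T^Q+\delta^2T_P&\ \delta T_P\ &\delta(T_\times+T_Q)\\
\delta T_P&T_P&T_\times\\
\delta(T_\times+T_Q)&T_\times&D_Q+\delta^2T_Q
\end{pmatrix},
\]
where each entry stands for that form evaluated on the unscaled basis vectors of its row and column. This matrix is polynomial in $\delta$. At $\delta=0$ it is the direct sum of $T^Q$ on $N_1$ and $T^P$ on $N_2$, which is nonsingular. Hence $T_\delta$ is nondegenerate on the $\KK(\delta)$-span of $N$.

Finally, let the columns of $Z$ be a union of bases of the spaces $I_i+X_i\subseteq L_i$. Then $\Pf(Z^\top T_\delta Z)\ne0$. By (F5), some $J\subseteq V$ has $\det Z_J\ne0$ and $\Pf T_\delta[J]\ne0$. As $Z$ is block diagonal, the first condition forces $|J\cap V_i|=2k_i+\dim X_i$ for all $i$. By (F1), the second gives a perfect matching $M$ of $G[J]$. \qed
\end{proof}

\begin{lemma}\label{lm:feasible}
For every bipartition, $q(G)$ is the expected utility vector of a random matching of $G$.
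\end{lemma}
\begin{proof}
Let $Y$ be the market of $Q$ modulo $W_P$. Passing to this quotient changes no rank. We apply Lemma~\ref{lm:sandwich} with $Y_0=L_P/W_P$, followed by the spaces $S_i$, $i\in Q$, in increasing order, and with $g_i=\max\{a_i,b_i\}$.

The left side of \eqref{eq:sandwich} is $a_i$. By \eqref{eq:mono}, the right side is at least $a_i$. It is also at least $b_i$, because
\[
2b_i=\mu(S_i\mid R_i,R_i+S_i)+\mu(S_i\mid R_i,R_i).
\]
We obtain a random admissible family for $Q$ with $\Ex\dim X_i=g_i$. Draw such a family for $P$ as well, and apply Lemma~\ref{lm:product}. \qed
\end{proof}

The indeterminates are needed only in the analysis.

\begin{lemma}\label{lm:compute}
For a given bipartition, the quotas can be computed in deterministic polynomial time.
\end{lemma}
\begin{proof}
By symmetry it suffices to compute $\rho(L_P+S_A,L_P+S_B)$ in $T^Q$ for $A,B\subseteq Q$. We use the Gallai--Edmonds theorem \cite{LP} in $G[V_j]$, for each $j\in Q$. The vertices missed by some maximum matching induce a family $\mathcal{O}_j$ of factor-critical components. If $\Gamma_j$ is the set of their other neighbors in $V_j$, then $|\mathcal{O}_j|-|\Gamma_j|=|V_j|-2k_j=\dim S_j$.

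For $O\in\mathcal{O}_j$, the kernel of $T[O]$ is spanned by a vector $z_O$ with the nonzero entries $\pm\Pf T[O\setminus\{v\}]$, $v\in O$. A combination of the $z_O$ lies in $S_j$ if and only if it is orthogonal to the unit vectors of $\Gamma_j$. By counting dimensions, these $|\Gamma_j|$ conditions are independent and their solutions form all of $S_j$.

Define a skew-symmetric matrix $\hat T$ indexed by $V_P=\bigcup_{j\in P}V_j$ and by all $\mathcal{O}_j$ and $\Gamma_j$, $j\in Q$. Its entries are the values of $T^Q$ on the corresponding unit vectors and vectors $z_O$, except that a vertex of $\Gamma_j$ keeps only its entries with $\mathcal{O}_j$. The nonzero entries above the diagonal are linear forms in disjoint sets of indeterminates, with nonzero coefficients that involve only edges inside the components. They are therefore algebraically independent. So $\hat T$ is a Tutte matrix of a graph obtained from $G$ by explicit deletions and contractions.

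Take the submatrix of $\hat T$ with rows $V_P\cup\bigcup_{j\in A}\mathcal{O}_j\cup\bigcup_{j\in B}\Gamma_j$ and columns $V_P\cup\bigcup_{j\in B}\mathcal{O}_j\cup\bigcup_{j\in A}\Gamma_j$. By (F2), its rank is
\[
\rho(L_P+S_A,L_P+S_B)+\sum_{j\in A}|\Gamma_j|+\sum_{j\in B}|\Gamma_j| .
\]
The rank of any submatrix of a Tutte matrix can be computed in deterministic polynomial time, by a theorem of Cunningham and Geelen \cite{CG}. \qed
\end{proof}

We now turn to the risk. The idea of balancing two matchings by exchanging alternating paths is from \cite{EK}. We use it as an optimality condition for a distribution of minimum total variance, so that no error accumulates.

\begin{lemma}\label{lm:round}
Let $U$ be a rational vector that is the expected utility vector of some random matching. Given $G$ and $U$, one can compute in deterministic polynomial time an explicit distribution over matchings with expected utility vector $U$, such that $|u_i(M)-u_i(M')|\le2$ for every $i$ and all $M,M'$ in its support.
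\end{lemma}
\begin{proof}
Consider the linear program
\[
\min\ \sum_Mp_M\sum_iu_i(M)^2\quad\text{subject to}\quad\sum_Mp_Mu(M)=U,\quad\sum_Mp_M=1,\quad p\ge0 .
\]
Let $M$ and $M'$ be in the support of an optimal solution, and let $d=u(M)-u(M')$. Suppose that $d_i\ge3$ for some $i$.

Give each end of a path component of $M\oplus M'$ the sign $+1$ if $M$ covers it, and $-1$ otherwise. The signs in $V_j$ add up to $d_j$. Within each $V_j$, pair ends of opposite signs until $|d_j|$ ends remain, all with the sign of $d_j$. Start at an unpaired end in $V_i$ and follow its path. If the end reached is paired, continue along the path of its partner, and so on. No path is repeated, and we stop at a second unpaired end.

Exchange the roles of $M$ and $M'$ on the visited paths. This gives two matchings with the same sum of utility vectors. The changes at paired ends cancel. If the second unpaired end belongs to an agent $j\ne i$, then $d_i$ becomes $d_i-2$, and $|d_j|\ge1$ becomes $\bigl||d_j|-2\bigr|\le|d_j|$. Otherwise $d_i$ becomes $d_i-4$. In both cases $\sum_jd_j^2$ strictly decreases, and hence so does $\sum_j(u_j(M)^2+u_j(M')^2)$. Moving probability $\min\{p_M,p_{M'}\}$ from each old matching to the corresponding new one contradicts optimality.

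By the ellipsoid method applied to the dual \cite{GLS}, an optimal solution of polynomial support can be found in polynomial time, provided that we can minimize $\sum_i(u_i(M)^2-w_iu_i(M))$ over matchings for any rational $w$. We do this with dummy vertices, much as in \cite{BBKPP}. The $i$-th term is a convex function $\phi_i$ of the number of uncovered vertices of $V_i$. For $1\le s\le|V_i|$, add a dummy vertex joined to all of $V_i$ at cost $\phi_i(s)-\phi_i(s-1)$. Join all dummies of all agents to each other at cost $0$, and give the edges of $G$ cost $0$. Every matching $M$ of $G$ extends to a perfect matching, since $2|M|$ dummies are left over. By convexity, its cheapest extension costs $\sum_i(\phi_i(|V_i|-u_i(M))-\phi_i(0))$. So a minimum-cost perfect matching solves the problem. \qed
\end{proof}

A random variable confined to an interval of length $2$ has variance at most $1$. No procedure that preserves arbitrary expected utilities can do better, as a single internal edge chosen with probability $1/2$ shows.

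\begin{proofof}{Theorem \ref{thm:main}}
As in \cite{EK}, we use a small sample space. Let $\ell=\lceil\log_2m\rceil$ and fix distinct vectors $c_1,\dots,c_m\in\mathbb{F}_2^\ell$. Each $(y,y_0)\in\mathbb{F}_2^{\ell}\times\mathbb{F}_2$ defines a bipartition, in which the side of agent $i$ is $y\cdot c_i+y_0$. There are at most $4m$ choices. Any three or fewer of the vectors $(c_i,1)$ are linearly independent, so the sides are $3$-wise independent fair bits.

The mechanism computes the average $U(G)$ of the quota vectors over all these choices. By Lemma~\ref{lm:feasible}, $U(G)$ is the expected utility vector of a random matching. The mechanism applies Lemma~\ref{lm:round} to $U(G)$ and draws a matching from the resulting distribution. By Lemmas~\ref{lm:compute} and~\ref{lm:round}, this distribution is computed in polynomial time.

The bipartitions do not depend on the reports. Averaging Lemma~\ref{lm:truth} therefore gives
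\begin{equation}\label{eq:U}
U_i(G)\ge U_i(G-H)+2\nu(G[H])\qquad\text{for all }H\subseteq V_i,
\end{equation}
which is \eqref{eq:truth}. By Lemma~\ref{lm:welfare}, the expected size of the matching is $\frac12\sum_iU_i(G)\ge\frac9{16}\nu(G)$. By Lemma~\ref{lm:round}, each utility stays within three consecutive integers, so its variance is at most $1$. \qed
\end{proofof}

\section{A deterministic mechanism with constant gain}\label{sec:det}
Every matching in the support of our mechanism gives every agent nearly her expected utility. So we can choose among these matchings by size alone.

\begin{proofof}{Theorem \ref{thm:det}}
Compute the distribution of Theorem~\ref{thm:main}, and let $F(G)$ be a largest matching in its support. Its size is at least the expected size, and hence at least $\frac9{16}\nu(G)$.

The number $U_i(G)$ is an average of values within distance $2$ of $u_i(F(G))$, and the value $u_i(F(G))$ itself has positive weight. Thus $|u_i(F(G))-U_i(G)|<2$ on every instance. For $H\subseteq V_i$, inequality \eqref{eq:U} gives
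\begin{align*}
u_i(F(G-H))+2\nu(G[H])&<U_i(G-H)+2+2\nu(G[H])\\
&\le U_i(G)+2\ <\ u_i(F(G))+4 .
\end{align*}
The gain is an integer, so it is at most $3$. \qed
\end{proofof}

\section{A lower bound for three agents}\label{sec:lower}
A ratio below $2$ forces an agent to lend to two other agents with positive probability. We show that three agents cannot all do so with probability above $1/3$. As in the seven-vertex argument of \cite{SU,AFKP}, every deviation hides the two ends of one internal edge.

\begin{proofof}{Theorem \ref{thm:lower}}
Let $F$ be an $\alpha$-approximation that satisfies \eqref{eq:truth}, and put $\theta=2/\alpha-1$. For $i=1,2,3$, agent $i$ owns three vertices $s_i,x_i,y_i$. Any further agents own nothing. Let $G$ be the cycle
\[
s_1\,x_3\,y_3\,s_2\,x_1\,y_1\,s_3\,x_2\,y_2\,s_1 .
\]
Let $G_i=G-\{x_i,y_i\}$ and $G_{ij}=G_i-\{x_j,y_j\}$.

The graph $G_{12}$ consists of the path $s_1x_3y_3s_2$ and the isolated vertex $s_3$. Since $\Ex|F(G_{12})|\ge2/\alpha$, the unique matching of size two is chosen with probability at least $\theta$. So agent $2$ has expected utility at least $\theta$ in $G_{12}$. By \eqref{eq:truth}, she has at least $2+\theta$ in $G_1$. The same argument with $G_{13}$ shows that agent $3$ has at least $2+\theta$ in $G_1$.

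The graph $G_1$ is the path $s_3x_2y_2s_1x_3y_3s_2$. Every matching $M$ of this path satisfies
\[
u_2(M)+u_3(M)\le4+u_1(M).
\]
Indeed, if $M$ misses $s_1$, then it lies in two paths on three vertices and covers at most four vertices. If $M$ covers $s_1$, then it covers at most five other vertices. Taking expectations, agent $1$ has expected utility at least $2\theta$ in $G_1$. By \eqref{eq:truth}, she has at least $2+2\theta$ in $G$.

The cycle is invariant under rotating the three agents, so the same argument applies to each of them. A matching of $G$ covers at most eight vertices. Hence $6+6\theta\le8$, which gives $\theta\le1/3$ and $\alpha\ge3/2$. \qed
\end{proofof}

\end{document}
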